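# Approximating Multiobjective Minimization Problems Using Ordering Cones of a Given Solid Angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how well the efficient set of a minimization problem with many positive objectives is approximated by solutions that are optimal for large ordering cones. We measure a cone containing the Pareto cone by its solid angle $\omega\in[2^{-p},\frac12]$, where $p$ is the number of objectives. We prove a lower bound on the guarantee achieved by all closed convex ordering cones of solid angle at least $\omega$ together. As $p\to\infty$, the bound is asymptotically tight, uniformly in $\omega$. For fixed $\omega\in(0,\frac12)$, the best guarantee is $(1+o(1))\sqrt{2\ln p}/\Phi^{-1}(1-\omega)$, where $\Phi$ is the standard normal distribution function, whereas half spaces only guarantee $p$. For $\omega=p^{-c}$, it converges to $1+1/\sqrt c$.

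Moreover, we characterize when $k\ge2$ cones of a given solid angle can yield a finite guarantee. For two objectives, we compute the best guarantee of $k$ cones of inner angle $\gamma\in(\frac\pi2,\pi)$ exactly.

## 1 Introduction

Problems with several conflicting objectives tend to have far more efficient solutions than a decision maker can inspect. This gets worse as the number $p$ of objectives grows, because the Pareto cone contains only a fraction $2^{-p}$ of all directions. A standard remedy is to compare solutions by a larger ordering cone, so that more of them are discarded.

The resulting loss can be measured by approximation: every discarded solution should be matched, up to a common factor in all objectives, by a solution that has been kept. For two objectives, Herzel, Helfrich, Ruzika, and Thielen [6] determine this factor as a function of the inner angle of the cones. They ask for a generalization to more objectives and point out that the inner angle is then no longer unambiguous.

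We study this question for the *solid angle*, which is the fraction of all directions that a cone contains. For $p\ge3$, cones of the same solid angle come in infinitely many shapes, and a lower bound has to hold for all of them.

### 1.1 Related Work

Ordering cones go back to Yu [15], and the general theory of multiplicative approximation goes back to Papadimitriou and Yannakakis [8]. Vanderpooten et al. [12] show how approximations carry over from a cone to a larger one. Weuste and Stiglmayr [14] study representations of nondominated sets for polyhedral cones.

The work closest to ours is [6]. It shows that, for $p=2$, the solutions that are optimal for some ordering cone of inner angle $\gamma\in[\frac\pi2,\pi]$ form a $(1+\tan(\frac\gamma2-\frac\pi4))$-approximation, and that this is tight. For general $p$, half spaces (that is, weighted sums) yield the factor $p$, which is also tight; see Glaßer et al. [4] and Bazgan et al. [1]. Helfrich et al. [5] extend these results to other scalarizations. We are not aware of earlier bounds in terms of the solid angle for $p\ge3$ and $2^{-p}<\omega<\frac12$.

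Enlarged cones are also used in evolutionary optimization. Ikeda et al. [7] add multiples of the other objectives to each objective, and the cones in Section 3 are of this type. Wang et al. [13] motivate enlarged cones by the small solid angle of the Pareto cone and evaluate them experimentally.

Solid angles of simplicial cones are Gaussian orthant probabilities. The equicorrelated case is treated by Steck [11] and by Pinasco et al. [9]. Our lower bound requires maximizing such a probability over a class of matrices. For this, we use inequalities of Slepian [10] and of Chen, Dafnis, and Paouris [3].

### 1.2 Our Contribution

Let $\alpha_p(\omega)$ be the worst-case approximation factor of the solutions that are optimal for some ordering cone of solid angle at least $\omega$. Our main result (Theorem 3.1) states that, as $p\to\infty$ and uniformly in $\omega$,
$$\alpha_p(\omega)-1=(1-o(1))\cdot\min\{t,\,p-1\},\qquad\text{where }\int_0^\infty\Phi(tx)^{p-1}\,d\Phi(x)=\omega .$$
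The upper bound holds for every $p$ and follows from weighted sums and $p$ explicit simplicial cones. The main work is the lower bound, which shows that all other convex cones together give no asymptotic improvement. The table lists consequences for fixed parameters and $p\to\infty$, including a phase transition close to the half spaces (Theorem 3.2).

| solid angle $\omega$ | $\alpha_p(\omega)$ |
|---|---|
| $b^{-p}$ with $1<b<2$ | $1+\Theta(1/\sqrt p)$ |
| $p^{-c}$ with $c>0$ | $1+1/\sqrt c+o(1)$ |
| constant in $(0,\frac12)$ | $(1+o(1))\sqrt{2\ln p}/\Phi^{-1}(1-\omega)$ |
| $\frac12-\frac\lambda p\sqrt{(\ln p)/\pi}$ with $\lambda\ge1$ | $(1+o(1))\,p/\lambda$ |
| $\frac12-\frac\lambda p\sqrt{(\ln p)/\pi}$ with $0<\lambda<1$ | $p-(\lambda+o(1))\sqrt p$ |

We then consider the number of cones. A family of $k\ge2$ cones of solid angle at least $\omega$ can have a finite guarantee if and only if $\omega<2^{-\lceil p/k\rceil}$ (Theorem 4.1). For $p=2$ and fixed $\gamma\in(\frac\pi2,\pi)$, we express the best guarantee of $k$ cones by Chebyshev polynomials (Theorem 4.2). It exceeds the guarantee of [6] by $\Theta(1/k^2)$.

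## 2 Preliminaries

Throughout, $p\ge2$, the componentwise order is denoted by $\leqq$, the unit vectors by $e_i$, and the all-ones vector by $\mathbf 1$. We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $x^+=\max\{x,0\}$.

### 2.1 Orderings, Cones, and Approximation

An *instance* $(X,f)$ of a $p$-objective minimization problem consists of a nonempty set $X$ and a function $f\colon X\to\mathbb R^p$. We assume that all objective values are positive and that $f(X)$ is compact.

An *ordering cone* is a closed convex cone $C\supseteq\mathbb R^p_\geqq$ with $C\cap-\mathbb R^p_\geqq=\{0\}$. We write $y\leqq_Cy'$ if $y'-y\in C$.

**Definition 2.1.** A solution $x$ is *optimal with respect to $C$* if $f(x')\leqq_Cf(x)$ implies $f(x)\leqq_Cf(x')$ for all $x'\in X$. A set $X'\subseteq X$ is an *$\alpha$-approximation with respect to $C$* if, for every $x'\in X$, some $x\in X'$ satisfies $f(x)\leqq_C\alpha f(x')$. If no cone is named, the Pareto cone $\mathbb R^p_\geqq$ is meant.

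**Observation 1.** Let $C$ be an ordering cone.

1. If $C=\{z:Wz\geqq0\}$ for a matrix $W$, then the optimal solutions with respect to $C$ form a $1$-approximation with respect to $C$.
2. If $f(x)-f(x')\in\operatorname{int}C$, then $x$ is not optimal with respect to $C$.

For the first statement, minimize $\mathbf 1^\top Wf(x)$ subject to $Wf(x)\leqq Wf(x')$. The second holds since otherwise $0\in\operatorname{int}C$.

### 2.2 Solid Angles

Let $g$ be a standard Gaussian vector in $\mathbb R^p$. The *solid angle* of a cone $C$ is $\omega(C)=\mathbb P(g\in C)$. For ordering cones, it lies in $[2^{-p},\frac12]$.

**Definition 2.2.** Let $\omega\in[2^{-p},\frac12]$. A solution is *$\omega$-supported* if it is optimal with respect to some ordering cone $C$ with $\omega(C)\ge\omega$. We denote by $\alpha_p(\omega)$ the infimum of all $\alpha$ such that the $\omega$-supported solutions form an $\alpha$-approximation in every $p$-objective instance.

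For $p=2$, these are the $\gamma$-supported solutions of [6] with $\gamma=2\pi\omega$. A minimizer of the weighted sum with weights $1/f_i(x')$ approximates $x'$ with factor $p$, so $\alpha_p(\omega)\le p$.

### 2.3 Gaussian Estimates

Let $G$ be a standard normal variable with density $\phi$ and distribution function $\Phi$. Let $M_k$ be the maximum of $k$ further independent standard normal variables, and put $\mu=\mathbb E|G|=\sqrt{2/\pi}$. We use the elementary bounds $(\ln\Phi)''\ge-1$, $\phi(u)\ge u(1-\Phi(u))$, and
$$\Big|\Phi(u)-\tfrac12-\tfrac{u}{\sqrt{2\pi}}\Big|\le u^2,\tag{1}$$
together with the following known facts. The first two are standard; see, e.g., [2].

* **(G1)** $M_k/\sqrt{2\ln k}\to1$ in $L^2$. The expected maximum of any $k$ centered Gaussian variables of variance at most $1$ is at most $\sqrt{2\ln k}$.
* **(G2)** $\mathbb E\,e^{r(|G|-\mu)}\le e^{r^2/2}$ for all $r\in\mathbb R$.
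* **(G3)** (Slepian [10]) If $Y,Y'$ are centered Gaussian vectors with unit variances and $\mathbb EY_iY_j\le\mathbb EY'_iY'_j$ for all $i,j$, then $\mathbb P(Y\geqq0)\le\mathbb P(Y'\geqq0)$.
* **(G4)** ([3, Theorem 1(i)], applied to indicator functions) If $Y$ is a centered Gaussian vector with covariance matrix $\Sigma$, $\lambda\ge1$, and $\lambda\operatorname{diag}(\Sigma)-\Sigma$ is positive semidefinite, then $\mathbb P(Y\geqq s)\le\prod_i\mathbb P(Y_i\ge s_i)^{1/\lambda}$ for every vector $s$.

## 3 Structural Results

We start with the cones that give the upper bound. For $t\ge0$ and $j\in\{1,\dots,p\}$, let
$$K_j(t)=\{z\in\mathbb R^p: z_j\ge0\text{ and }z_i+tz_j\ge0\text{ for all }i\ne j\}.$$
This is an ordering cone. Conditioning on $g_j$ shows that its solid angle is
$$S_p(t)=\int_0^\infty\Phi(tx)^{p-1}\phi(x)\,dx .$$
The function $S_p$ increases continuously and strictly from $S_p(0)=2^{-p}$ towards $\frac12$. We denote its inverse by $t_p$ and set $t_p(\frac12)=\infty$. For $t>0$, we also have $S_p(t)=\mathbb P(tG\ge M_{p-1}^+)$. Hence, (1) and (G1) give, uniformly for $t\ge\ln p$,
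$$\tfrac12-S_p(t)=(1+o(1))\,\frac{L_p}{t},\qquad\text{where }L_p=\sqrt{(\ln p)/\pi}.\tag{2}$$

**Proposition 3.1.** *A set that is an $\alpha$-approximation with respect to each of $K_1(t),\dots,K_p(t)$ is an $\alpha(1+t)$-approximation. In particular, $\alpha_p(\omega)\le1+t_p(\omega)$.*

*Proof.* Let $y=f(x')$ and let $y_j$ be a smallest component of $y$. The set contains some $x$ with $\alpha y-f(x)\in K_j(t)$. Then $f_j(x)\le\alpha y_j$ and, for $i\ne j$,
$$f_i(x)\le f_i(x)+tf_j(x)\le\alpha(y_i+ty_j)\le\alpha(1+t)y_i .$$
The second claim follows from Observation 1. ∎

We now turn to the lower bound. Let $\mathcal A_p$ be the set of nonnegative $p\times p$ matrices with zero diagonal and row sums at most $1$, and define
$$Q_p(t)=\sup_{A\in\mathcal A_p}\mathbb P\big((\mathrm{Id}+tA)g\geqq0\big).$$
The next lemma reduces arbitrary ordering cones to this quantity. Its instance is a $p$-objective version of the tightness example in [6].

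**Lemma 3.1.** *If $t>0$ and $\omega>Q_p(t)$, then $\alpha_p(\omega)\ge1+t$.*

*Proof.* For $\theta\in(0,1)$, consider the solutions $x_0,\dots,x_p$ with
$$f(x_0)=\mathbf 1,\qquad f(x_i)=(1-\theta)\mathbf 1+\theta(1+t)e_i\quad(i=1,\dots,p).$$
Suppose that $x_0$ is optimal with respect to an ordering cone $C$. By Observation 1, $\mathbf 1-(1+t)e_i\notin\operatorname{int}C$ for every $i$. Separation yields a vector $w^i\ne0$ that has a nonnegative inner product with every element of $C$ and satisfies $\sum_jw^i_j\le(1+t)w^i_i$. Since $C$ contains the Pareto cone, $w^i\geqq0$, and hence $w^i_i>0$. The matrix with rows $w^i/w^i_i$ therefore equals $\mathrm{Id}+tA$ for some $A\in\mathcal A_p$. It follows that $\omega(C)\le Q_p(t)<\omega$.

Thus, $x_0$ is not $\omega$-supported. No other solution approximates it with a factor below $1+\theta t$. Let $\theta\to1$. ∎

It remains to show that $K_j(t)$ almost attains $Q_p(t)$. We distinguish three ranges of $t$; the proofs are given in Appendices A, B, and C. In each lemma, the threshold for "large $p$" does not depend on $t$.

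For very small $t$, both solid angles are close to $2^{-p}$ on an exponential scale, and we compare the Gaussian densities directly.

**Lemma 3.2.** *For every $\varepsilon\in(0,1)$, there is a $\delta\in(0,1)$ such that $Q_p(t)\le S_p((1+\varepsilon)t)$ for large $p$ and all $0<t\le\sqrt{\delta/p}$.*

In the intermediate range, we condition on the few coordinates that belong to heavy columns of $A$. The remaining inequalities can then be decoupled.

**Lemma 3.3.** *For all $\varepsilon,\delta\in(0,1)$, we have $Q_p(t)\le S_p((1+\varepsilon)t)$ for large $p$ and all $\sqrt{\delta/p}\le t\le\ln p$.*

For large $t$, we show that a cone close to a half space still has $p^{1-o(1)}$ well-separated normal vectors.

**Lemma 3.4.** *For every $\eta\in(0,\frac14)$, large $p$, and all $\ln p\le t<p-1$,*
$$\tfrac12-Q_p(t)\ \ge\ (1-4\eta)\,\frac{L_p}{1+t}\,\min\Big\{1,\frac{p-1-t}{\sqrt p}\Big\}.$$

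Together, these lemmas yield the main result.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$, there is a $p_0$ such that, for all $p\ge p_0$ and all $\omega\in[2^{-p},\frac12]$,*
$$1+(1-\varepsilon)\min\{t_p(\omega),p-1\}\ \le\ \alpha_p(\omega)\ \le\ 1+\min\{t_p(\omega),p-1\}.$$
*The upper bound holds for all $p\ge2$.*

*Proof.* The upper bound follows from Proposition 3.1 and $\alpha_p(\omega)\le p$. For the lower bound, we claim that, for large $p$,
$$Q_p(t)\le S_p((1+\varepsilon)t)\qquad\text{for all }0<t\le(1-\varepsilon)p.\tag{3}$$
For $t\le\ln p$, this is given by Lemmas 3.2 and 3.3. For $\ln p\le t\le(1-\varepsilon)p$, the minimum in Lemma 3.4 equals $1$. Choosing $\eta$ with $(1-4\eta)(1+\varepsilon)>1$ and comparing with (2) proves (3).

The case $\omega=2^{-p}$ is trivial. Otherwise, let $t=(1-\varepsilon)\min\{t_p(\omega),p-1\}>0$. Then $(1+\varepsilon)t<t_p(\omega)$, so (3) gives $Q_p(t)<\omega$. Lemma 3.1 completes the proof. ∎

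The following corollary evaluates the bound in three regimes.

**Corollary 3.1.** *As $p\to\infty$, the following statements hold.*

1. *For fixed $\omega\in(0,\frac12)$, we have $\alpha_p(\omega)=(1+o(1))\sqrt{2\ln p}/\Phi^{-1}(1-\omega)$.*
2. *For fixed $c>0$, we have $\alpha_p(p^{-c})\to1+1/\sqrt c$.*
3. *For fixed $b\in(1,2)$, we have $\alpha_p(b^{-p})=1+(\tau+o(1))/\sqrt p$, where $\tau>0$ is determined by $\max_{u\ge0}\big(\ln\Phi(u)-\frac{u^2}{2\tau^2}\big)=-\ln b$.*

*Proof.* By Theorem 3.1 and the monotonicity of $S_p$, it suffices to evaluate $S_p$ on the respective scale. For fixed $s>0$, (G1) gives $S_p(s\sqrt{2\ln p})\to1-\Phi(1/s)$, which proves the first statement.

For fixed $\eta\in(0,1)$ and large $p$, the Gaussian tail estimates give $\mathbb P(M_{p-1}\le\sqrt{2\ln p})\ge\frac12$ and $\mathbb P(M_{p-1}\le(1-\eta)\sqrt{2\ln p})\le e^{-p^\eta}$. Therefore,
$$\tfrac12\,\mathbb P\big(tG\ge\sqrt{2\ln p}\big)\le S_p(t)\le\mathbb P\big(tG\ge(1-\eta)\sqrt{2\ln p}\big)+e^{-p^\eta}.$$
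So $S_p(t)=p^{-1/t^2+o(1)}$ for fixed $t>0$ (compare [9]), which proves the second statement.

Finally, substituting $u=tx$ and applying Laplace's method shows that $\frac1p\ln S_p(\tau/\sqrt p)$ converges to the maximum in the third statement. This maximum increases continuously and strictly from $-\ln2$ to $0$ as $\tau$ runs through $(0,\infty)$. ∎

Very close to $\omega=\frac12$, the cones $K_j(t)$ are worse than weighted sums. The next theorem shows that only a term of order $\sqrt p$ can be saved in this range, and that a different family of cones achieves this saving.

**Theorem 3.2.** *Fix $\lambda>0$ and let $\omega=\frac12-\lambda L_p/p$. As $p\to\infty$,*
$$\alpha_p(\omega)=\begin{cases}p-(\lambda+o(1))\sqrt p&\text{if }\lambda<1,\\(1+o(1))\,p/\lambda&\text{if }\lambda\ge1.\end{cases}$$

*Proof.* The case $\lambda\ge1$ follows from Theorem 3.1 and (2). Let $\lambda<1$. For fixed $\lambda'\in(\lambda,1)$ and $1+t=p-\lambda'\sqrt p$, Lemma 3.4 gives $Q_p(t)<\omega$ for large $p$. Hence, $\alpha_p(\omega)\ge p-\lambda'\sqrt p$ by Lemma 3.1.

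For the upper bound, fix $\lambda''\in(0,\lambda)$, let $r=\lambda''\sqrt p$, and let $y=f(x')$ be any feasible image. For large $p$, there is a $D>0$ such that the numbers $\theta_j=\min\{Dy_j,p^{-1/4}\}$ sum to $r+1$. Put
$$c_j=\frac{1-\theta_j}{y_j},\qquad w^i=c+\frac{\theta_i}{y_i}e_i,\qquad C=\{z:(w^i)^\top z\ge0\text{ for all }i\}.$$
All $w^i$ are positive, so $C$ is an ordering cone. By Observation 1, some $x$ that is optimal with respect to $C$ satisfies, for all $i$,
$$\frac{f_i(x)}{y_i}\le(w^i)^\top f(x)\le(w^i)^\top y=p-(r+1)+\theta_i\le p-r .$$

It remains to show that $\omega(C)\ge\omega$. The set $J=\{j:\theta_j=Dy_j\}$ contains all but $O(p^{3/4})$ indices. By Jensen's inequality,
$$\|c\|^2\ge(1-p^{-1/4})^2D^2\sum_{j\in J}\theta_j^{-2}\ge(1-p^{-1/4})^2D^2\frac{|J|^3}{(r+1)^2}.$$
Thus, $D/\|c\|\le(\lambda''+o(1))/p$, uniformly in $y$. Write $g=Gc/\|c\|+g'$, where $g'$ is orthogonal to $c$ and independent of $G$, and let $N=\max\{0,-g'_1,\dots,-g'_p\}$. If $G\ge0$, then $(w^i)^\top g\ge\|c\|G-DN$ for all $i$. By (G1), for large $p$,
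$$\omega(C)\ge\mathbb P\Big(G\ge\frac{DN}{\|c\|}\Big)\ge\frac12-\frac{D\,\mathbb EN}{\sqrt{2\pi}\,\|c\|}\ge\frac12-(\lambda''+o(1))\frac{L_p}p\ge\omega.\qquad∎$$

## 4 Structural Results for Finite Families of Cones

Proposition 3.1 uses $p$ cones, while the guarantee of [6] uses a continuum. This section examines how many cones are needed. A family of ordering cones *guarantees* $\alpha$ if, in every instance, the solutions that are optimal for at least one of its members form an $\alpha$-approximation.

**Theorem 4.1.** *Let $p,k\ge2$. There is a family of at most $k$ ordering cones of solid angle at least $\omega$ that guarantees some finite factor if and only if $\omega<2^{-\lceil p/k\rceil}$.*

*Proof.* Let $s=\lceil p/k\rceil$, so $s<p$. Suppose that $\omega<2^{-s}$. Partition the objectives into at most $k$ nonempty sets $J$ of size at most $s$. The solid angle of $\bigcap_{j\in J}K_j(t)$ tends to $2^{-|J|}>\omega$ as $t\to\infty$. These intersections guarantee $1+t$ by Observation 1 and Proposition 3.1.

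Conversely, let a family of at most $k$ cones guarantee $\alpha$. Suppose that, for some $j$, every member contains a vector with negative $j$-th component. For small $\delta>0$, the vector $z$ with $z_j=-\delta$ and all other components equal to $1$ then lies in the interior of every member. Let $y_j=\delta/\alpha$ and $y_i=2$ for $i\ne j$. In the instance with the two images $y$ and $y-z$, the first solution is optimal for no member, and the second does not $\alpha$-approximate it. This is a contradiction.

Hence, each half space $\{z:z_j\ge0\}$ contains a member. Some member $C$ is therefore contained in the intersection of $s$ of these half spaces. This intersection contains a vector $-e_i$, which $C$ does not. Since $C$ is closed, $\omega(C)<2^{-s}$. ∎

In particular, for $p\ge3$ and $\frac14\le\omega<\frac12$, fewer than $p$ cones give no guarantee at all. For fixed $\omega$ in this range, the $p$ cones $K_j(t_p(\omega))$ are already asymptotically as good as all cones together.

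For two objectives, the effect of each additional cone can be computed exactly. Let $U_n$ denote the Chebyshev polynomials of the second kind, so $U_{n-1}(\cos\vartheta)=\sin(n\vartheta)/\sin\vartheta$.

**Theorem 4.2.** *Let $p=2$, $\gamma\in(\frac\pi2,\pi)$, and $k\ge2$. Let $\xi$ be the largest real solution of $U_{k-1}(\xi)=1/\sin\gamma$. The smallest factor guaranteed by a family of at most $k$ ordering cones of inner angle $\gamma$ is $1+\tau_k$, where*
$$\tau_k=\frac{\tan(\gamma-\frac\pi2)}{U_{k-2}(\xi)}.$$

*Proof.* Let $T=\tan(\gamma-\frac\pi2)$. By the parametrization in [6] and the addition formula for the tangent, the ordering cones of inner angle $\gamma$ are
$$\{z:z_1+bz_2\ge0,\ az_1+z_2\ge0\}\quad\text{with }a,b\ge0\text{ and }a+b+Tab=T.\tag{4}$$
Here, $ab<1$, and $a$ is a strictly decreasing function of $b$.

*A covering criterion.* We claim that a finite family guarantees $1+t$, where $t>0$, if and only if its intervals $[b/t,t/a]$ cover $(0,\infty)$. If $y_1/y_2\in[b/t,t/a]$ and $f(x)\leqq_Cy$, then $f_1(x)\le y_1+by_2\le(1+t)y_1$ and $f_2(x)\le ay_1+y_2\le(1+t)y_2$, as in [6]. So covering suffices by Observation 1.

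If some $q>0$ is not covered, consider the three images
$$y=(q,1),\qquad y'=((1+t)q+\varepsilon,\ \varepsilon),\qquad y''=(\varepsilon,\ 1+t+\varepsilon)$$
for small $\varepsilon>0$. Since $ab<1$, every member with $b>tq$ has $y-y'$ in its interior, and every member with $aq>t$ has $y-y''$ in its interior. So $y$ is optimal for no member, and neither of the other images approximates it with factor $1+t$. This proves the claim.

*Upper bound.* Put $u_0=0$, $u_j=U_{j-1}(\xi)$, and $t=\tau_k=T/u_{k-1}$. As $\xi$ exceeds the largest zero of $U_{k-1}$, the numbers $u_1,\dots,u_k$ are positive. The recurrence $u_{j+1}=2\xi u_j-u_{j-1}$ gives the standard identities
$$\begin{aligned}1&=u_n^2+u_{n+1}^2-2\xi u_nu_{n+1}=u_{n+1}^2-u_nu_{n+2},\\ u_{m+n}&=u_mu_{n+1}+u_{m+1}u_n-2\xi u_mu_n,\\ u_{m+n+2}&=2\xi u_{m+1}u_{n+1}-u_mu_{n+1}-u_{m+1}u_n.\end{aligned}$$
Combining them yields
$$u_mu_{m+1}+u_nu_{n+1}+u_{m+n+2}u_mu_n=u_{m+n}u_{m+1}u_{n+1}.\tag{5}$$
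Moreover, $T^2=u_k^2-1=u_{k-1}u_{k+1}$, so $Tt=u_{k+1}$. For $j=1,\dots,k$, let
$$a_j=\frac{t\,u_{k-j}}{u_j},\qquad b_j=\frac{t\,u_{j-1}}{u_{k-j+1}}.$$
By (5) with $m=k-j$ and $n=j-1$, these pairs satisfy (4). Since $b_1=0$, $a_k=0$, and $a_jb_{j+1}=t^2$ for $j<k$, their intervals cover $(0,\infty)$.

*Lower bound.* Suppose that at most $k$ cones guarantee $1+t'$ with $0<t'<t$. Take a minimal subcover and sort it by left endpoints. This gives pairs $(a'_1,b'_1),\dots,(a'_l,b'_l)$ with $l\le k$, $b'_1=0$, $a'_l=0$, and $a'_jb'_{j+1}\le t'^2$. We have $a'_1=T=a_1$. If $j<l$ and $a'_j\ge a_j$, then $b'_{j+1}<t^2/a_j=b_{j+1}$, and hence $a'_{j+1}>a_{j+1}\ge0$. By induction, $a'_l>0$, a contradiction. ∎

**Corollary 4.1.** *Fix $\gamma\in(\frac\pi2,\pi)$ and let $\bar\tau=\tan(\frac\gamma2-\frac\pi4)$. As $k\to\infty$,*
$$\tau_k=\bar\tau\Big(1+\frac{\pi^2+o(1)}{2k^2\sin\gamma}\Big).$$
*In particular, no finite family of cones of inner angle $\gamma$ guarantees the factor $1+\bar\tau$ of [6].*

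*Proof.* The relation $u_{k-1}+u_{k+1}=2\xi u_k$ is equivalent to
$$\tau_k+\tau_k^{-1}=\xi\,(\bar\tau+\bar\tau^{-1}).\tag{6}$$
For $k>1/\sin\gamma$, we have $\xi=\cos\vartheta$ with $0<\vartheta<\pi/k$. Since $\sin(k\vartheta)/(k\vartheta)\le1/(k\sin\gamma)$, it follows that $k\vartheta\to\pi$. For large $k$, this gives $u_{k+1}-u_{k-1}=2\cos(k\vartheta)<0$, so $\tau_k^2=u_{k+1}/u_{k-1}<1$. Hence, $\tau_k\to\bar\tau$ by (6). Expanding (6) to first order and using $(1-\bar\tau^2)/(1+\bar\tau^2)=\sin\gamma$ proves the formula. The last claim follows because $\tau_k$ is nonincreasing by Theorem 4.2. ∎

## 5 Conclusions and Additional Notes

The solid angle extends $\gamma$-supportedness to any number of objectives, and Theorem 3.1 determines the resulting guarantee asymptotically over the whole range from the Pareto cone to the half spaces. For two objectives, the guarantee grows almost linearly with the angle [6]. For many objectives, it behaves very differently: raising the solid angle from $2^{-p}$ to $1/p$ costs a factor of only $2+o(1)$, and almost all of the loss of weighted sums arises as $\omega$ approaches $\frac12$.

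The lower bound is asymptotic in $p$, and the upper bound of Theorem 3.1 is not exact in general, as the case $p=2$ shows. The exact value of $\alpha_p(\omega)$ for fixed $p\ge3$ and $2^{-p}<\omega<\frac12$ remains open. Our results are structural and make no claim about the complexity of computing $\omega$-supported solutions.

## Appendix A – Proof of Lemma 3.2

Let $\eta=\varepsilon/5$ and $\delta=\eta^2/128$. Implied constants depend only on $\varepsilon$, and we may assume that $t\le p^{-1/2}\le\frac14$. Let $Z=(|g_1|,\dots,|g_p|)$ and $\Lambda(x)=\mathbb Ee^{x|G|}$. Fix $A\in\mathcal A_p$ and put $W=\mathrm{Id}+tA$.

*Change of variables.* Every power $A^k$ is nonnegative with row sums at most $1$, so $\|A^k\|\le\sqrt p$ and $0\le\operatorname{tr}A^k\le p$. As $\operatorname{tr}A=0$, the series of the logarithm gives $\ln\det W\ge-pt^2$. For $z\geqq0$, the Neumann series and $z^\top A^2z\ge0$ give
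$$z^\top W^{-1}z\ge\|z\|^2-tz^\top Az-\frac{t^3\sqrt p}{1-t}\|z\|^2\ge(1-2t^2)\|z\|^2-tz^\top Az .$$
Consequently,
$$\|W^{-1}z\|^2\ge2z^\top W^{-1}z-\|z\|^2\ge(1-4t^2)\|z\|^2-2tz^\top Az .$$
We integrate the density of $Wg$ over the nonnegative orthant and rescale $z$. With $s=t/(1-4t^2)$, this yields
$$2^p\,\mathbb P(Wg\geqq0)\le e^{pt^2}(1-4t^2)^{-p/2}\,\mathbb Ee^{sZ^\top AZ}.\tag{7}$$

*The quadratic form.* The expectation in (7) is convex in $A$ and nondecreasing in each entry. To bound it, we may therefore assume that row $i$ of $A$ is a unit vector $e_{\psi(i)}$ with $\psi(i)\ne i$. Every subgraph of the graph with edges $\{i,\psi(i)\}$ has at most as many edges as vertices, and hence a vertex of degree at most $2$. So this graph has a proper coloring with three classes $B_1,B_2,B_3$. Write
$$Z^\top AZ=\mu\sum_{i=1}^pZ_{\psi(i)}+Y_1+Y_2+Y_3,\qquad Y_k=\sum_{i\in B_k}(Z_i-\mu)Z_{\psi(i)}.$$
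Let $r=3(1+\eta)s/\eta\le8t/\eta$, so that $r^2p\le\frac12$. Conditioning on the variables outside $B_k$ and applying (G2) and then Jensen's inequality, we obtain
$$\mathbb Ee^{rY_k}\le\mathbb E\exp\Big(\frac{r^2}2\sum_{i=1}^pZ_{\psi(i)}^2\Big)\le\mathbb Ee^{r^2pG^2/2}=(1-r^2p)^{-1/2}=e^{O(pt^2)}.$$
Jensen's inequality also gives $\mathbb E\exp(x\sum_iZ_{\psi(i)})\le\Lambda(xp)$. We apply Hölder's inequality in (7), with exponent $1+\eta$ for the first summand and $3(1+\eta)/\eta$ for each $Y_k$. Since $(1+\eta)s\le(1+2\eta)t$ for large $p$, and $\Lambda\ge1$ on $[0,\infty)$,
$$2^pQ_p(t)\le e^{O(pt^2)}\,\Lambda\big((1+2\eta)\mu tp\big).\tag{8}$$

*Comparison.* Let $t'=(1+\varepsilon)t$ and $v=1+(p-1)t'^2\le1+4\delta$. From $(\ln\Phi)''\ge-1$, we get $\ln(2\Phi(x))\ge\mu x-x^2/2$. Thus, for large $p$,
$$2^pS_p(t')=\mathbb E\big(2\Phi(t'|G|)\big)^{p-1}\ge\frac1{\sqrt v}\,\Lambda\Big(\frac{(p-1)\mu t'}{\sqrt v}\Big)\ge e^{-2pt^2}\Lambda\big((1+3\eta)\mu tp\big).\tag{9}$$
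The function $\ln\Lambda$ is convex with slope $\mu$ at $0$. Hence, (8) and (9) imply
$$S_p(t')/Q_p(t)\ge\exp\big(\eta\mu^2tp-O(pt^2)\big).$$
Since $t\le p^{-1/2}$, this is at least $1$ for large $p$. ∎

## Appendix B – Proof of Lemma 3.3

Implied constants depend only on $\varepsilon$ and $\delta$. Put
$$\kappa=\max\{2,1/t\},\qquad\lambda=(1+t\sqrt\kappa)^2,\qquad m=\frac{(1-1/\kappa)p}\lambda,\qquad\ell=\ln\frac pm .$$
Then $\ell=O(\ln\ln p)$, and $\ell\le4\sqrt t$ if $t\le\frac12$.

*Decoupling.* Fix $A\in\mathcal A_p$. Let $L$ be the set of indices of the columns with sum at most $\kappa$, and let $H$ be its complement. The entries of $A$ sum to at most $p$, so $n=|L|\ge(1-1/\kappa)p$. The submatrix $A_{LL}$ has row sums at most $1$ and column sums at most $\kappa$, so $\|A_{LL}\|\le\sqrt\kappa$.

The vector $Y=(\mathrm{Id}+tA_{LL})g_L$ therefore has a covariance matrix of norm at most $\lambda$, and its standard deviations satisfy $\sigma_i\ge1$. It is independent of $s=tA_{LH}g_H$. We drop the inequalities indexed by $H$, apply (G4) conditionally on $g_H$, and then use Hölder's inequality:
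$$\mathbb P\big((\mathrm{Id}+tA)g\geqq0\big)\le\mathbb P(Y\geqq-s)\le\mathbb E\prod_{i\in L}\Phi\Big(\frac{s_i}{\sigma_i}\Big)^{1/\lambda}\le\prod_{i\in L}\Big(\mathbb E\,\Phi\Big(\frac{s_i}{\sigma_i}\Big)^{n/\lambda}\Big)^{1/n}.$$
Each $s_i/\sigma_i$ is a centered Gaussian variable with standard deviation at most $t$, and $n/\lambda\ge m$. Hence, for every $b>0$,
$$Q_p(t)\le\mathbb E\,\Phi(tG^+)^m\le\mathbb E\big[\Phi(tG)^m;\,tG\ge b\big]+\Phi(b)^m.\tag{10}$$

*Comparison.* Let $a=1+\varepsilon$, $b_0=\delta/100$, and $b=\max\{b_0,\sqrt{\ell/\varepsilon}\}$. The function $h=-\ln\Phi$ satisfies $h\le(1-\Phi)/\Phi$, so $-h'(u)/h(u)\ge\phi(u)/(1-\Phi(u))\ge u$. Integration gives, for $u\ge0$,
$$p\,h(au)\le p\,e^{-\varepsilon u^2}h(u)=e^{\ell-\varepsilon u^2}\,m\,h(u).$$
Thus, $\Phi(au)^p\ge\Phi(u)^m$ for all $u\ge b$.

Since $b^2=O(\ln\ln p)$, both $m\,h(4b)$ and $m\,b\,\phi(2b)$ are $p^{1-o(1)}$. For $u\in[2b,4b]$ and large $p$, it follows that
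$$m\,h(u)-p\,h(au)\ge(1-e^{-3\varepsilon b_0^2})\,m\,h(4b)\ge\ln2 .$$
On this interval, we therefore have $\Phi(au)^p\ge\Phi(u)^m+\Phi(2b)^m$. As $\mathbb P(2b\le tG\le4b)\ge\frac{2b}t\phi(\frac{4b}t)$, we conclude that
$$S_p(at)\ge\mathbb E\big[\Phi(tG)^m;\,tG\ge b\big]+\Phi(2b)^m\,\frac{2b}t\,\phi\Big(\frac{4b}t\Big).\tag{11}$$

It remains to compare the last terms of (10) and (11). Since $h(b)-h(2b)\ge b\,\phi(2b)$, it suffices to show that
$$m\,b\,\phi(2b)\ge\frac{8b^2}{t^2}+\ln\frac{\sqrt{2\pi}\,t}{2b}.\tag{12}$$
The logarithm is at most $O(\ln\ln p)$. If $b=b_0$, then $\ell\le b_0^2$, so $m\ge p/2$ and the left side is at least $pb_0/8$. On the other hand, $t^2\ge\delta/p$ gives $8b_0^2/t^2\le0.08\,pb_0$. If $b>b_0$, then $\ell>\varepsilon b_0^2$, so $t$ is bounded below by a positive constant. The right side is then at most $O(\ln\ln p)$, while the left side is $p^{1-o(1)}$. In both cases, (12) holds for large $p$. ∎

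## Appendix C – Proof of Lemma 3.4

Let $\beta=1+t$ and $d=\beta^{-1}\min\{1,(p-\beta)/\sqrt p\}$. Fix $A\in\mathcal A_p$, let $P=\mathbb P((\mathrm{Id}+tA)g\geqq0)$, and let $v^1,\dots,v^p$ be the rows of $\mathrm{Id}+tA$, scaled to Euclidean length $1$. They are nonnegative and satisfy $v^i_i\ge\|v^i\|_1/\beta$. We have to show that $\frac12-P\ge(1-4\eta)dL_p$, so we may assume that $\frac12-P\le d\sqrt{\ln p}$.

Two half spaces whose normal vectors enclose the angle $\vartheta$ intersect in a cone of solid angle $\frac12-\frac\vartheta{2\pi}$. Hence,
$$\|v^i-v^j\|\le Rd\quad\text{for all }i,j,\qquad\text{where }R=2\pi\sqrt{\ln p}.\tag{13}$$

*Many diagonal entries exceed a reference row.* Let $c$ be one of the $v^i$ with smallest $1$-norm $s$, and put $\Delta_i=(s/\beta-c_i)^+$. Then $\Delta_i\le(v^i_i-c_i)^+\le Rd$. Consider the probability vector $a=c/s$, and let
$$x=\sum_i(a_i-1/\beta)^+\in[0,1],\qquad q=p/\beta-1 .$$
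Since $\sum_i(1/\beta-a_i)=q$, we have $\sum_i\Delta_i=s(x+q)$. Splitting the components of $a$ at the level $1/\beta$ gives $1/s=\|a\|\le x+\beta^{-1/2}$. Therefore,
$$\sum_i\Delta_i\ge\frac{x+q}{x+\beta^{-1/2}}\ge\min\Big\{\frac{p-\beta}{\sqrt\beta},\ \frac{p/\beta}{1+\beta^{-1/2}}\Big\},$$
because the fraction is monotone in $x$.

For large $p$, both terms in the minimum are at least $(1-\eta)pd$. For the second term, this follows from $d\le1/\beta$ and $\beta\ge\ln p$. The ratio of the first term to $pd$ is at least $\sqrt{\beta/p}$, which suffices if $\beta\ge(1-\eta)p$. Otherwise, the ratio is at least $(p-\beta)\sqrt\beta/p\ge\eta\sqrt\beta\ge1$.

As $\Delta_i\le Rd$ for all $i$, at least $\eta p/R$ indices satisfy $\Delta_i\ge(1-2\eta)d$, and thus
$$v^i_i-c_i\ge(1-2\eta)d.\tag{14}$$

*A separated subset.* By (13), for each $j$, at most $R^2/\eta^2$ indices $i$ satisfy $v^j_i-c_i>\eta d$. On the indices satisfying (14), join $i\ne j$ by an edge if this inequality holds in either order. The average degree of this graph is at most $2R^2/\eta^2$. By Turán's theorem, it has an independent set of size
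$$n\ge\frac{\eta p}{R(1+2R^2/\eta^2)}=p^{1-o(1)}.$$
Let $\rho=(1-3\eta)d$. For distinct $i,j$ in this set, we have $v^i_i-v^j_i\ge\rho$ and $v^j_j-v^i_j\ge\rho$. So $\|v^i-v^j\|^2\ge2\rho^2$, that is, $(v^i)^\top v^j\le1-\rho^2$.

*Comparison.* We keep only these $n$ inequalities and use (G3) to compare them with the variables $\sqrt{1-\rho^2}\,G+\rho g_i$, where $G$ is independent of $g$. With $\rho'=\rho/\sqrt{1-\rho^2}$, this gives $P\le\mathbb P(G\ge\rho'M_n)=1-\mathbb E\,\Phi(\rho'M_n)$. By (1), (G1), and $d\le1/\ln p$,
$$\frac12-P\ge\frac{\rho'\,\mathbb EM_n}{\sqrt{2\pi}}-\rho'^2\,\mathbb EM_n^2\ge(1-3\eta-o(1))\,dL_p .$$
The error term is uniform in $A$ and $t$, which proves the lemma. ∎
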